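# Mode Connectivity Beyond Two Layers: Muon and No Other Spectral Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimizer with decoupled weight decay confines its limit points to a norm ball. Zhang et al. (2026) proved that the interpolators in this ball form a connected set for wide two-layer ReLU networks under several optimizers, and asked what happens in deep networks. We show that depth separates the optimizers. Under Muon's operator-norm constraint, every sublevel set of every convex loss on $n$ samples is connected once the width is at least $2n(n+1)$, for any depth and any weight decay. The result extends to residual, convolutional and recurrent networks, and to Transformers with query–key normalization and no layer normalization. For every other unitarily invariant norm, there is a three-layer problem whose solutions are separated by a loss barrier that no width removes. The connecting paths can also control the whole spectrum: any path in Muon's ball between two solutions becomes a zero-loss path after a correction of rank $O(n)$ per layer. Finally, we bound population-loss barriers independently of the sample size, including for GELU networks.

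## 1 Introduction

Independently trained networks can often be joined by low-loss paths (Garipov et al., 2018; Draxler et al., 2018). Zhang et al. (2026) asked whether such paths can stay inside the region that a given optimizer selects. Their answer for two-layer ReLU networks is the same for AdamW, Signum, normalized momentum descent and Muon: the solutions obeying the optimizer's norm constraint are connected at large width. For Muon they require width $4P$, where the number $P$ of activation patterns can be exponential in the rank of the data.

Their experiments go further in two ways. The models are deep Transformers, and the paths preserve the entire singular value histogram, whereas the theory controls only a norm. They leave the extension to deep networks, and the interaction of depth with the spectrum, as open problems.

The difficulty is that a deep network is not a sum of independent neurons. Removing a neuron changes the inputs of the next layer, and a solution on the boundary of the ball has no norm to spare for a repair. We determine for which unitarily invariant norms this difficulty can be overcome. Our contributions are the following.

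- **Connectivity for Muon at every depth.** At width $2n(n+1)$, any two networks in Muon's ball are joined inside the ball by a path whose predictions move along a straight line. The theorem covers a general class of architectures with weight sharing, skip connections and attention (Theorem 3.1).
- **A characterization of Muon.** The operator norm is the only unitarily invariant norm for which connectivity at large width survives a third layer (Theorem 3.2). For the Frobenius norm and every other Schatten norm with finite exponent, four data points give a counterexample.
- **Smaller widths and other activations.** Width $O(n/\varepsilon^2)$ suffices if the ball is enlarged by a factor $1+\varepsilon$. Population-loss barriers vanish as the width grows, for ReLU, GELU, SiLU and tanh (Theorem 3.3).
- **Spectrum-preserving paths.** Any two wide interpolators are joined by a zero-loss path whose histograms interpolate those of the endpoints, with an error independent of depth (Theorem 4.1). The number of spectral outliers, however, cannot always be preserved.

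## 2 Background

### 2.1 Notation

We write $\sigma_1(W)\ge\sigma_2(W)\ge\cdots$ for singular values, $\|W\|_{\rm op}=\sigma_1(W)$, $W^\dagger$ for the pseudoinverse, and $\preceq$ for the semidefinite order. The norms $\|\cdot\|_{\max}$ and $\|\cdot\|_1$ are entrywise. Unmarked vector norms are Euclidean.

For data $X\in\mathbb R^{n\times d}$, a ReLU network of depth $L$ and width $m$ has parameters $\theta=(W_1,\dots,W_L)$ and computes
$$H_0=X,\qquad Z_\ell=H_{\ell-1}W_\ell,\qquad H_\ell=(Z_\ell)_+,\qquad F(\theta)=Z_L,$$
where $Z_\ell\in\mathbb R^{n\times m}$ for $\ell<L$. The output dimension is arbitrary. Following Zhang et al. (2026), the regularized solution set of a norm $R$ is
$$\mathcal O_R(m,\lambda)=\{\theta: F(\theta)=Y,\ \max_\ell R(W_\ell)\le1/\lambda\}.$$
Connected means path-connected, and the empty set counts as connected.

### 2.2 Optimizers and the Constraints They Induce

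Limit points of AdamW with weight decay $\lambda$ satisfy $\|W\|_{\max}\le1/\lambda$ (Xie and Li, 2024). A Lion-$\mathcal K$ optimizer built from a norm $K$ imposes the same bound in the dual norm (Chen et al., 2024). For Muon (Jordan et al., 2024) this is the operator norm (Chen et al., 2025).

We call a Lion-$\mathcal K$ optimizer *spectral* if its induced norm is unitarily invariant. Thus $R(W)=\Phi(\sigma(W))$ for a symmetric gauge function $\Phi$ on finitely supported sequences. By rescaling $\lambda$, we normalize $\Phi(1,0,\dots)=1$. Muon and normalized momentum descent are spectral, as are all the Schatten-norm methods between them.

### 2.3 Mode Connectivity and Hidden Convexity

Without a norm constraint, a layer of width $n+1$ gives connected sublevel sets in suitable deep networks (Nguyen, 2021), and dropout-stable solutions can be connected (Kuditipudi et al., 2019). These paths need not stay in a given ball. With regularization, two-layer networks are well understood. Sublevel sets under weight decay are connected at width $n+1$ (Kim et al., 2025), and population barriers vanish with width (Freeman and Bruna, 2017; Baturin, 2026).

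Depth usually destroys the convexity behind the two-layer results. Under weight decay, deep linear networks have a duality gap, and Wang et al. (2023) recover strong duality by passing to parallel architectures. The function spaces of deep networks with weight decay are quasi-Banach (Ongie and Parhi, 2026).

We build on three earlier ideas. Neyshabur et al. (2015) place two networks side by side to prove convexity of some group-norm classes at unbounded width. Jacot et al. (2022) describe a deep network by the Gram matrices of its layers and use Carathéodory's theorem to bound the width by $n(n+1)$; their weight-decay objective is only partially convex in these variables. Zhang et al. (2026, Lemma 3.1) use square-root interpolation to move neurons into empty slots and to blend sparse solutions.

## 3 Deep Networks Under Optimizer-Induced Constraints

### 3.1 Conceptual Framework

We start from the factorization lemma of Douglas (1966):
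$$Z=HW\text{ for some }\|W\|_{\rm op}\le\rho\quad\Longleftrightarrow\quad ZZ^\top\preceq\rho^2HH^\top. \tag{1}$$
When the right side holds, $W=H^\dagger Z$ works. So Muon's constraint is a *linear* matrix inequality between Gram matrices.

This makes deep training convex in the variables of Jacot et al. Let $\mathcal C$ be the convex cone generated by the pairs $(zz^\top,z_+z_+^\top)$ with $z\in\mathbb R^n$, and let $K_0=XX^\top$. For $m\ge n(n+1)$, Carathéodory's theorem and (1) show that $\hat Y$ is a prediction of some network in Muon's ball exactly when there are matrices with
$$(Q_\ell,K_\ell)\in\mathcal C,\quad \lambda^2Q_\ell\preceq K_{\ell-1}\quad(1\le \ell<L),\qquad \lambda^2\hat Y\hat Y^\top\preceq K_{L-1}.$$
To obtain connectivity, we must turn a segment in this convex set into a continuous path of weights at fixed width. We do so for a class of architectures modeled on Tensor Programs (Yang, 2019).

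**Definition 3.1 (Unitwise and homogeneous networks).** A *unitwise network* has finitely many groups of units and finitely many weight matrices $W_e$. A vector on a group has one block per unit, all of equal length. Each $W_e$ reads either input vectors or vectors on one fixed group. It produces either output vectors or vectors on one fixed group.

The forward pass over the training set is a fixed finite list of row vectors. Each one is

1. a given input vector, or
2. $vW_e$ for an earlier vector $v$, or
3. $\psi(v_1,\dots,v_q)$ for earlier vectors on one group, where the same map $\psi$ acts on each unit separately.

The prediction $F(\theta)$ is a fixed linear function of the output vectors. The *width* $m$ is the size of the smallest group. The network is *homogeneous* if every unit map satisfies $\psi(cu)=c\psi(u)$ for $c\ge0$.

ReLU, addition, pooling and patch extraction are homogeneous unit maps. A bias is a matrix applied to the input vector $1$. An attention head with query–key normalization (Henry et al., 2020) is also a homogeneous unit. At token $i$ it returns
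$$\sum_j \operatorname{softmax}_j\!\big(\gamma\langle\hat q_i,\hat k_j\rangle\big)\,v_j,\qquad \hat q=q/\|q\|,\quad\hat 0=0,$$
with a fixed gain $\gamma$ and any fixed mask. Transformers built from such heads, ReLU blocks and residual connections are therefore homogeneous. For an attention group, the size is the number of heads.

Suppose $W_e$ is applied $r_e$ times. Stack its arguments as the rows of $H_e$ and put $Z_e=H_eW_e$. The *statistic* $S_j$ of unit $j$ is the list of matrices $G_jG_j^\top$. Here $G$ runs over the matrices $H_e,Z_e$ on that unit's group, and $G_j$ consists of the columns of $G$ that belong to unit $j$.

Let $D$ be the largest dimension of such a list of symmetric matrices. A ReLU network has $r_e=n$ and $D=n(n+1)$. A Transformer with $L$ blocks on $n$ tokens has $D=O(Ln^2)$.

We allow a separate radius for each matrix and write
$$\mathcal B=\{\theta:\|W_e\|_{\rm op}\le\rho_e\text{ for all }e\}.$$

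### 3.2 Intra-Optimizer Connectivity for Muon

The proof has two steps. We first move the activations without specifying any weights. We then find weights that produce them.

For the first step, list the units of $\theta_A$ in a group of size $m$ as $1,\dots,m$, and those of $\theta_B$ as $m+1,\dots,2m$. A *copy matrix* is a matrix $T\in\mathbb R_{\ge0}^{2m\times m}$ with at most one nonzero entry in each column. It puts $T_{ji}$ times unit $j$ into slot $i$. The *mass* of unit $j$ is $c_j=\sum_iT_{ji}^2$.

**Lemma 3.1 (Transporting units).** Let $S_1,\dots,S_{2m}\in\mathbb R^D$, $S^A=\sum_{j\le m}S_j$ and $S^B=\sum_{j>m}S_j$.

(a) If $m\ge2D$, there is a continuous semialgebraic path of copy matrices $T(s)$, $s\in[-1,2]$, from $\binom I0$ to $\binom 0I$, such that
$$\sum_jc_j(s)S_j=(1-t)S^A+tS^B,\qquad t=\min\{1,\max\{0,s\}\}. \tag{2}$$

(b) If $m\ge6(D+1)$, we can also ensure that every entry of $T(s)$ is at most $\sqrt2$ and that at most $14(D+1)$ entries lie outside $\{0,1\}$.

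The second step must deal with changes of rank, where $H^\dagger Z$ can jump. It also uses the freedom in the directions that the data never excite.

**Lemma 3.2 (Lifting to weights).** For finitely many $e$, let $H_e(s)$ and $Z_e(s)$ be continuous semialgebraic matrices on $[-1,2]$ with $r_e$ rows and $Z_eZ_e^\top\preceq\rho_e^2H_eH_e^\top$. Let $V_e(s)$ be continuous, with $\|V_e\|_{\rm op}\le\rho_e$ throughout and $H_eV_e=Z_e$ at both ends.

Then there are a continuous nondecreasing surjection $s:[0,1]\to[-1,2]$ and continuous paths $W_e(\tau)$ from $V_e(-1)$ to $V_e(2)$ such that, at $s=s(\tau)$,
$$H_eW_e=Z_e,\qquad\|W_e\|_{\rm op}\le\rho_e,\qquad\operatorname{rank}(W_e-V_e)\le4r_e.$$

The two lemmas give our main connectivity result.

**Theorem 3.1 (Connectivity at every depth).** Consider a homogeneous network of width $m\ge2D$, and let $\theta_A,\theta_B\in\mathcal B$. There are a continuous path $\theta(\tau)$ in $\mathcal B$ from $\theta_A$ to $\theta_B$ and a continuous nondecreasing function $t(\tau)$ from $0$ to $1$ with
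$$F(\theta(\tau))=(1-t(\tau))F(\theta_A)+t(\tau)F(\theta_B). \tag{3}$$
Moreover, let $(V_e)$ be any continuous reference path in $\mathcal B$ with the same endpoints. After a nondecreasing reparametrization of it, we can require $\operatorname{rank}(W_e(\tau)-V_e(\tau))\le4r_e$ for all $e$ and $\tau$.

**Corollary 3.1.** In this setting, let $\mathcal L$ be convex. Every sublevel set of $\mathcal L\circ F$ in $\mathcal B$ is connected. Every point of $\mathcal B$ is joined to every minimizer over $\mathcal B$ by a path in $\mathcal B$ of nonincreasing loss. In particular, for ReLU networks of any depth, $\mathcal O_{\rm op}(m,\lambda)$ is connected for all $X,Y,\lambda$ whenever $m\ge2n(n+1)$.

No slack is needed, so the corollary applies even at the largest $\lambda$ that permits interpolation. At depth two it replaces $4P$ by a polynomial in $n$.

### 3.3 Other Optimizers: the Role of Depth

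Our paths run two networks in parallel, which can double the multiplicity of a singular value. The operator norm is blind to multiplicity. We now show that an increase in multiplicity can be unavoidable.

Consider clipping a scalar to $[-1,1]$ with two hidden layers. A network can clip on the left and then on the right, or in the opposite order. Each order needs only rank-one weights. To pass from one to the other, a network with tight norms must at some point do both at once.

We use a $k$-dimensional version of this example. Let $\Gamma=\{-2,-1,1,2\}^k$. In column notation, consider networks with unconstrained biases,
$$h(\xi)=(M_1\xi+b_1)_+,\qquad g(\xi)=(M_2h(\xi)+b_2)_+,\qquad f(\xi)=M_3g(\xi)+b_3. \tag{4}$$
The quantity $\pi=\|(M_1e_1)_+\|^2$ records the order in which the first coordinate is clipped. It is continuous and invariant under permutations of neurons.

**Proposition 3.1 (An extra singular value is necessary).** For every $k\ge1$ and $\gamma\in(0,1)$ there is $\eta>0$ with the following property. If a network (4) of any width satisfies
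$$\max_\ell\|M_\ell\|_{\rm op}\le1+\eta,\qquad\max_{\xi\in\Gamma}\|f(\xi)-\operatorname{sign}(\xi)\|\le\eta,\qquad\pi=\tfrac12,$$
then $\sigma_{k+1}(M_2)>1-\gamma$.

Every other unitarily invariant norm charges for this singular value when $k$ is chosen suitably. A large constant input coordinate replaces the biases.

**Theorem 3.2 (Characterization of Muon).** For a unitarily invariant norm $R$, the following are equivalent.

1. $R=\|\cdot\|_{\rm op}$.
2. For every depth, dataset and $\lambda$, the set $\mathcal O_R(m,\lambda)$ is connected for all large $m$.
3. For depth three and every dataset and $\lambda$, the set $\mathcal O_R(m,\lambda)$ is connected modulo neuron permutations for all large $m$.

More precisely, suppose $R\ne\|\cdot\|_{\rm op}$, and let $k$ be the largest integer with $R(I_k)=1$. There are a dataset of $4^k$ points with labels in $\mathbb R^k$ and a number $\eta>0$ such that the following holds at depth three. For **every** $m\ge k+1$ and every $1/\lambda\in[1+\eta/2,1+\eta]$, there are two points of $\mathcal O_R(m,\lambda)$ between which every path in the $R$-ball reaches $\frac12\|F-Y\|_F^2>\eta^2/2$. This remains true modulo permutations.

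For Schatten norms with finite exponent, $k=1$, so the dataset consists of four points in the plane with scalar labels. The two separated solutions also lie in Muon's ball, where they are connected at width $40$.

The max norm of AdamW and Signum is not unitarily invariant. It has no analogue of Corollary 3.1 either, because no width works for all $\lambda$.

**Proposition 3.2 (AdamW has no uniform threshold).** Take inputs $\pm e_1,\pm e_2\in\mathbb R^2$, all with label $1$. Let $L\ge2$, let $m$ be even, and let $\lambda^L=m^{L-1}/2$. Then $\mathcal O_{\max}(m,\lambda)$ is finite and has $m/2+1$ permutation classes.

### 3.4 Smaller Widths and Other Activations

The quadratic width comes from preserving Gram matrices exactly. If we preserve them approximately, using the sparsifiers of Batson et al. (2012), linear width suffices.

**Proposition 3.3 (Linear width).** Let $0<\varepsilon\le1$. For ReLU networks of any depth and width $m\ge38n/\varepsilon^2$, the conclusions of Theorem 3.1 hold with a path satisfying $\|W_\ell\|_{\rm op}\le(1+\varepsilon)\rho_\ell$.

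Lemma 3.1(b) lets us drop homogeneity. Its path rescales only $O(D)$ units at a time, and only rescaled units make errors. These errors are small under the spectral scaling of Yang et al. (2023), in which the output layer has radius of order $m^{-1/2}$.

**Proposition 3.4 (General unit maps).** Consider a unitwise network of width $m\ge6(D+1)$ whose unit maps are locally Lipschitz and vanish at $0$. Suppose the radii are at most $\rho$ between groups and at most $\rho/\sqrt m$ from a group to the output. Let $\theta_A,\theta_B\in\mathcal B$ have all hidden coordinates bounded by $M$ on the training set. Then some path in $\mathcal B$ between them satisfies (3) up to error $C/\sqrt m$. The constant $C$ depends only on $\rho$, $M$ and the list of operations.

This covers ordinary softmax attention, GELU and SwiGLU. For fully connected networks we can remove both the bound $M$ and the dependence on the sample size.

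Let $\phi$ be $\kappa$-Lipschitz with $\phi(0)=0$, and suppose $\sup|\phi-\phi_\infty|\le\beta$ for some positively homogeneous $\phi_\infty$. GELU, SiLU and tanh qualify, and ReLU qualifies with $\beta=0$. Use the activation $\phi_m(z)=\phi(\sqrt m\,z)/\sqrt m$ with all radii equal to $\rho$. This is the same as using $\phi$ with first radius $\rho\sqrt m$ and last radius $\rho/\sqrt m$.

Write $h_\ell(x)$ for the activations, with $h_0(x)=x$, and $f_\theta(x)$ for the output. Put $\omega=\max\{1,\kappa\}\max\{1,\rho\}$.

**Theorem 3.3 (Population barriers).** Let the input distribution $\mu$ have a finite second moment, and let $\theta_A,\theta_B\in\mathcal B$. Let $\Pi$ be an orthogonal projection of rank at most $r$ on $L^2(\mu)$, applied coordinatewise, where $r\ge1$. Suppose that at both endpoints
$$\|h_\ell-\Pi h_\ell\|_{L^2(\mu)}\le\omega^\ell\delta\qquad(0\le\ell<L). \tag{5}$$
If $m\ge30r^2$, there is a path in $\mathcal B$ from $\theta_A$ to $\theta_B$ along which
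$$\big\|f_{\theta(\tau)}-(1-t(\tau))f_{\theta_A}-t(\tau)f_{\theta_B}\big\|_{L^2(\mu)}\le L\omega^L\Big(2\delta+\frac{21\beta r}{\sqrt m}\Big).$$
Consequently, for any loss that is convex and Lipschitz in the prediction, the largest population barrier between two points of $\mathcal B$ tends to $0$ as $m\to\infty$. It is $O(m^{-1/(2d+2)})$ uniformly over distributions on the unit ball of $\mathbb R^d$.

Here the barrier is the infimum, over paths, of the peak risk minus the larger endpoint risk. By (5), the required width is governed by the effective dimension of the features.

## 4 The Spectrum Along a Connecting Path

Zhang et al. (2026) observe that singular value histograms stay stable between two models trained by the same optimizer, and change gradually from AdamW to Muon. The rank bound in Theorem 3.1 produces paths of both kinds. We choose a reference path with the desired spectrum, ignoring its loss, and then correct it.

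**Theorem 4.1 (Spectrum-preserving connectivity).** Let $\theta_A,\theta_B$ be any two interpolating ReLU networks of depth $L$ and width $m\ge2n(n+1)$. There are a path of interpolators between them and a continuous nondecreasing $u(\tau)$ from $0$ to $1$ with the following properties.

1. Every layer satisfies $\sigma_1(W_\ell(\tau))\le\max\{\sigma_1(W_\ell^A),\sigma_1(W_\ell^B)\}$.
2. For $1<\ell<L$ and every $x\ge0$, with $u=u(\tau)$,
$$\Big|\#\{i:\sigma_i(W_\ell(\tau))>x\}-\#\{i:(1-u)\sigma_i(W_\ell^A)+u\,\sigma_i(W_\ell^B)>x\}\Big|\le4n+1.$$

So each hidden spectral distribution stays within Kolmogorov distance $(4n+1)/m$ of the Wasserstein geodesic between the endpoint distributions, at any depth. When the endpoint spectra agree, the histogram is preserved up to this error.

Histograms do not detect a few outliers, and the theorem cannot be strengthened to preserve them.

**Proposition 4.1 (Outliers can be forced to multiply).** For every $\gamma\in(0,1/2)$ there are $\eta\in(0,\gamma]$ and a four-point dataset with the following property. At depth three and every width $m\ge2$, there are two interpolators with all operator norms at most $1+\eta$ and $\sigma_2(W_2)\le\gamma$. Every path between them with these operator-norm bounds and $\frac12\|F-Y\|_F^2\le\eta^2/2$ contains a point with $\sigma_2(W_2)>1-\gamma$.

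## 5 Conclusion and Future Work

In two-layer networks, several optimizers induce connected solution sets. From three layers on, Muon is the only spectral optimizer with a general guarantee at all depths. Its constraint is linear in the Gram matrices of the activations, which gives connectivity, descent paths and control of the spectrum.

These results concern constraint sets and the existence of paths. They do not describe training dynamics or the paths found by a particular curve-fitting algorithm. Layer normalization couples different units and is not covered, so the theory does not include GPT-2 verbatim. We also do not treat mixed constraints, such as a max-norm bound on the embedding and operator-norm bounds elsewhere. The counterexample in Theorem 3.2 has depth three, and we leave open whether every other unitarily invariant norm fails at each larger depth.

## A Proofs in Section 3

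We use Carathéodory's theorem for cones: a nonnegative combination of vectors in $\mathbb R^D$ is a nonnegative combination of at most $D$ of them.

### A.1 Proof of Lemma 3.1

A unit of mass $c$ can be *relocated* to an empty slot. Give it the entry $\sqrt{(1-y)c}$ in its old slot and $\sqrt{yc}$ in the new one, for $y\in[0,1]$. Its mass does not change. Every entry below is the square root of a continuous piecewise linear function, so the paths are continuous and semialgebraic.

**(a)** Choose $a,b\in\mathbb R^m_{\ge0}$, each with at most $D$ nonzero entries, such that $\sum_ja_jS_j=S^A$ and $\sum_jb_jS_{m+j}=S^B$.

During $[-1,0]$, move the masses of the $A$-units linearly from $\mathbf 1$ to $a$. Then relocate the surviving units to slots outside the support of $b$, which is possible because $m\ge2D$. During $[0,1]$, use masses $(1-s)a$ and $sb$, with each $B$-unit in its own slot. During $[1,2]$, move $b$ linearly to $\mathbf 1$. Equation (2) holds throughout.

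**(b)** Put $D'=D+1$ and $J=\{1,\dots,6D'\}$.

*Freeing slots.* The polytope
$$\Big\{c\in[0,2]^J:\ \sum_{j\in J}c_j(S_j,1)=\sum_{j\in J}(S_j,1)\Big\}$$
contains $\mathbf 1$. At a vertex, at most $D'$ coordinates lie strictly between $0$ and $2$. At most $3D'$ coordinates equal $2$, because the coordinates sum to $6D'$. Hence at least $2D'$ vanish.

Extend a vertex by ones to $a\in[0,2]^m$. Then $\sum_ja_jS_j=S^A$, and the support $I_A$ of $a$ has size at most $m-2D'$. Define $b$ and $I_B$ in the same way for the $B$-units. During $[-1,0]$, move the $A$-masses linearly from $\mathbf 1$ to $a$.

*Exchanging units.* Let $\bar u$ denote the mean of the coordinates of $u$, and consider
$$\Big\{u\in[0,1]^{I_A}:\ \sum_ju_ja_jS_j=\bar u\,S^A\Big\}.$$
This polytope has $0$ and $\mathbf 1$ as vertices, and $\mathbf 1$ is the unique maximizer of $\bar u$. Every nonoptimal vertex has a strictly improving edge. So there is an edge path $u^A(y)$ from $0$ to $\mathbf 1$, parametrized by $y=\bar u$.

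The polytope is cut from a cube by $D$ equations. On an edge, therefore, at most $D'$ coordinates are fractional. Thus $u^A(y)$ has at most $y|I_A|+D'$ nonzero coordinates. Define $u^B$ likewise.

During $[0,1]$, use the masses $a_ju^A_j(1-s)$ and $b_ju^B_j(s)$. They satisfy (2), and at most $(m-2D')+2D'=m$ of them are positive. On each open interval of linearity, the set of positive masses is constant and contains the corresponding sets at both ends. We can therefore assign slots interval by interval. A unit keeps its slot while its mass is positive, and new units take empty slots.

*Finishing.* During $[1,2]$, relocate the $B$-units to their own slots one at a time. If the destination is occupied, first move its occupant to an empty slot. Then move $b$ linearly to $\mathbf 1$.

All masses are at most $2$. At any time, at most $2|J|+2D'=14D'$ entries lie outside $\{0,1\}$. ∎

### A.2 Proof of Lemma 3.2

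Drop the index $e$. Let $P=H^\dagger H$ and $Q=Z^\dagger Z$, which are orthogonal projections of rank at most $r$. Define
$$U=H^\dagger Z+(I-P)V(I-Q).$$
The Gram inequality puts the column space of $Z$ inside that of $H$, so $HU=Z$. It also gives $(H^\dagger Z)(H^\dagger Z)^\top\preceq\rho^2P$. Since $H^\dagger Z=P(H^\dagger Z)Q$, the two summands of $U$ have orthogonal row spaces and orthogonal column spaces. Hence $\|U\|_{\rm op}\le\rho$. Finally,
$$U-V=P(H^\dagger Z-V)-(I-P)VQ$$
has rank at most $2r$.

The matrices $H^\dagger Z$, $P$ and $Q$ are bounded semialgebraic functions of $s$. A semialgebraic function of one variable is continuous and monotone on each open interval of some finite partition (van den Dries, 1998, Chapter 3). So $U$ is continuous outside a finite set and has one-sided limits everywhere. These limits inherit the three properties above, which are closed conditions.

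Declare $V(-1)$ to be the left limit at $-1$ and $V(2)$ to be the right limit at $2$. They have the three properties too.

Now follow all the paths $U_e(s)$ simultaneously. At both ends, and at each discontinuity of any $U_e$, hold $s$ fixed and interpolate linearly from the left limits to the right limits. The conditions $HW=Z$ and $\|W\|_{\rm op}\le\rho$ are convex, so they persist. During the interpolation, $W-V$ is a combination of two matrices of rank at most $2r$. ∎

### A.3 Proofs of Theorem 3.1 and Corollary 3.1

Apply Lemma 3.1(a) to the statistics of each group. For each vector $v$ of the forward pass, define an *ideal value* $\tilde v(s)$ as follows.

- An input vector is unchanged.
- For a vector on a group, let $v^{(1)},\dots,v^{(2m)}$ be the blocks of $v^A$ followed by those of $v^B$, where $m$ is the size of that group. The $i$-th block of $\tilde v$ is $\sum_jT_{ji}(s)v^{(j)}$.
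- An output vector has ideal value $(1-t)v^A+tv^B$.

Each slot holds a nonnegative multiple of a single unit. By homogeneity, the ideal values satisfy every step of type 3.

Stack the ideal values into $\tilde H_e$ and $\tilde Z_e$. For any such matrix $G$ on a group, $\tilde G\tilde G^\top=\sum_jc_jG_jG_j^\top$. Thus (2) gives
$$\begin{aligned}\tilde H_e\tilde H_e^\top&=(1-t)H_e^A(H_e^A)^\top+tH_e^B(H_e^B)^\top,\\ \tilde Z_e\tilde Z_e^\top&\preceq(1-t)Z_e^A(Z_e^A)^\top+tZ_e^B(Z_e^B)^\top.\end{aligned} \tag{6}$$
The first line is trivial for input vectors. The second line is an equality on a group. For output vectors its two sides differ by $t(1-t)(Z_e^A-Z_e^B)(Z_e^A-Z_e^B)^\top\succeq0$.

Both endpoints satisfy the inequality in (1). By (6), $\tilde Z_e\tilde Z_e^\top\preceq\rho_e^2\tilde H_e\tilde H_e^\top$ for all $s$. Apply Lemma 3.2 to the reference path, using the line segment if none is given. The resulting weights lie in $\mathcal B$ and satisfy the rank bound. With these weights, the ideal values also satisfy every step of type 2. By induction along the forward pass, the actual values equal the ideal ones. This proves (3) and the theorem.

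By (3), the loss along the path is a convex function of $t$, so it never exceeds the larger endpoint value. If $\theta_B$ is a minimizer over $\mathcal B$, this convex function is minimized at $t=1$ and is therefore nonincreasing. The last claim of the corollary is the case $F(\theta_A)=F(\theta_B)=Y$ with $D=n(n+1)$. ∎

### A.4 Proof of Proposition 3.1

We first treat the exact case.

**Lemma A.1.** Suppose a network (4) has $\|M_\ell\|_{\rm op}\le1$ for all $\ell$, satisfies $f=\operatorname{sign}$ on $\Gamma$, and has $0<\pi<1$. Then $\sigma_{k+1}(M_2)=1$.

*Proof.* Put $u^i=M_1e_i$. Fix $i$ and fix all coordinates of $\xi\in\Gamma$ other than $s=\xi_i$. Write $u=u^i$ and
$$h(s)=(c+su)_+,\qquad c=b_1+\sum_{i'\ne i}\xi_{i'}u^{i'},\qquad z(s)=M_2h(s)+b_2.$$

*Step 1: the middle interval.* We have $f(1)-f(-1)=2e_i$, and every map in the network is $1$-Lipschitz. So every map preserves the distance between the images of $s=-1$ and $s=1$. A ReLU preserves this distance only if each coordinate that differs is nonnegative at both points. Hence $u$ and $v=M_2u$ are unit vectors, $M_3v=e_i$, and
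$$c_j\ge|u_j|\ \text{ if }u_j\ne0,\qquad z_j(\pm1)\ge0\ \text{ if }v_j\ne0.$$
A contraction $M$ with $\|Mw\|=\|w\|$ satisfies $M^\top Mw=w$. Thus $M_2^\top v=u$ and $M_3^\top e_i=v$. In particular, $f_i=\langle v,g\rangle+(b_3)_i$.

*Step 2: clipping on the right.* Let $p=h(2)-h(1)$. Then $p_j=\vartheta_ju_j$ with $\vartheta_j\in[0,1]$, and $\vartheta_j=1$ when $u_j>0$. So $a=\langle u,p\rangle$ satisfies
$$a\ge\|u_+\|^2,\qquad\|p\|^2\le a\le1.$$
Let $w=M_2p$ and $S=\{j:v_j>0\}\cup\{j:v_j<0,\ w_j>0\}$. Let $v_S$ equal $v$ on $S$ and $0$ elsewhere. Comparing term by term,
$$0=f_i(2)-f_i(1)=\sum_jv_j\max\{w_j,-z_j(1)\}\ge\langle v_S,w\rangle.$$
Put $\alpha=\|v_S\|^2\ge\|v_+\|^2$. Since $M_2u=v$ and $M_2^\top v=u$,
$$\langle v_S,w\rangle=a\alpha+\langle v_S-\alpha v,\ M_2(p-au)\rangle.$$
Here $\|v_S-\alpha v\|^2=\alpha(1-\alpha)$ and $\|p-au\|^2\le a(1-a)$. By Cauchy–Schwarz,
$$a\alpha\le\sqrt{\alpha(1-\alpha)}\,\|M_2(p-au)\|\le\sqrt{\alpha(1-\alpha)}\,\|p-au\|\le\sqrt{\alpha(1-\alpha)a(1-a)}. \tag{7}$$
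If $a\alpha>0$, this gives $a\alpha\le(1-a)(1-\alpha)$, that is, $a+\alpha\le1$. The same conclusion is immediate if $a\alpha=0$.

*Step 3: clipping on the left.* Apply Step 2 to $s\mapsto-f_i(-s)$, which replaces $u,v$ by $-u,-v$. We obtain $a'\ge\|(-u)_+\|^2$ and $\alpha'\ge\|(-v)_+\|^2$ with $a'+\alpha'\le1$. The four lower bounds sum to $\|u\|^2+\|v\|^2=2$. So all four are equalities, and $a+\alpha=1$.

The equality $a=\|u_+\|^2$ forces $p=u_+$. For $u_j<0$ this says $(c_j+2u_j)_+=c_j+u_j$, so $c_j=-u_j$. Symmetrically, $c_j=u_j$ for $u_j>0$. Thus $c_j=|u^i_j|$ on the support of $u^i$, whatever the other coordinates of $\xi$ are. Varying them shows that every other $u^{i'}$ vanishes there. So $u^1,\dots,u^k$ have disjoint supports.

*Step 4: the extra singular vector.* Take $i=1$. Then $a=\pi\in(0,1)$ and $\alpha=1-a$, so the two ends of (7) are equal and positive. Therefore $p-au^1$ is nonzero and $M_2$ preserves its norm. It is orthogonal to $u^1$ and supported inside the support of $u^1$. The $k+1$ vectors $u^1,\dots,u^k,p-au^1$ are thus orthogonal, and $M_2^\top M_2$ fixes each of them. ∎

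To make the conclusion uniform in the width, we reduce to a compact family of networks.

*Bounding the width.* For any $q$-dimensional subspace of $\mathbb R^m$, some nonnegative diagonal matrix with at most $q(q+1)/2$ nonzero entries acts isometrically on it. To see this, apply Carathéodory's theorem to the outer products of the rows of an orthonormal basis matrix, and take square roots of the coefficients.

Let $E_1$ and $E_2$ be the spans of $h(\Gamma)$ and $g(\Gamma)$, with orthogonal projections $P_1$ and $P_2$. Choose such a diagonal matrix $T_1$ for $E_1+\operatorname{range}(M_1)+\mathbb R(M_1e_1)_+$, and $T_2$ for $E_2+M_2E_1$. Replace $(M_1,M_2,M_3,b_1,b_2)$ by
$$(T_1M_1,\ \ T_2M_2P_1T_1,\ \ M_3P_2T_2,\ \ T_1b_1,\ \ T_2b_2).$$
Since $P_iT_i^2P_i=P_i$, the new activations on $\Gamma$ are $T_1h$ and $T_2g$. The outputs on $\Gamma$ and the value of $\pi$ are unchanged. No singular value increases, because $\|P_iT_i\|_{\rm op}\le1$, $T_1$ is isometric on the range of $M_1$, and $T_2$ is isometric on the range of $M_2P_1$. After deleting or adding zero neurons, the width depends only on $k$.

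*Bounding the biases.* For a hidden neuron, let $B$ be the largest absolute value on $\Gamma$ of its input before the bias is added. Clip its bias to $[-B,B]$. This changes its output on $\Gamma$ by a constant, which we absorb into the next layer's bias. Doing this in the first layer and then the second bounds $b_1$ and $b_2$ in terms of $k$, provided $\eta\le1$. The approximate fit then bounds $b_3$.

Suppose the proposition failed for some $\gamma$. Take counterexamples with $\eta\to0$, reduce them as above, and pass to a convergent subsequence. The limit satisfies the hypotheses of Lemma A.1 but has $\sigma_{k+1}(M_2)\le1-\gamma$. This is a contradiction. ∎

### A.5 Proof of Theorem 3.2

Corollary 3.1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. It remains to prove the barrier statement, which gives $3\Rightarrow1$.

A symmetric gauge function is monotone in the absolute values of its arguments. Hence
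$$R(W)\ge\sigma_j(W)R(I_j)\ \text{ for all }j,\qquad R(W)\le\sigma_1(W)R(I_{\operatorname{rank}W}).$$
In particular $R\ge\|\cdot\|_{\rm op}$, with equality if $R(I_j)=1$ for all $j$. So $k$ is finite. Choose $\gamma$ with $(1-\gamma)R(I_{k+1})>1$. Take $\eta$ from Proposition 3.1, and decrease it so that $1+\eta<(1-\gamma)R(I_{k+1})$.

For a large constant $\Lambda$, use the inputs $(\xi,\Lambda^3)$ with labels $\operatorname{sign}(\xi)$, for $\xi\in\Gamma$. Define two bias-free networks $\theta_\pm$ of width $k+1$ by
$$h=\big((\mathbf 1\pm\xi)_+,\ \Lambda^2\big),\qquad g=\big((2\cdot\mathbf 1-h_{1:k})_+,\ \Lambda\big),\qquad f=\pm(\mathbf 1-g_{1:k}). \tag{8}$$
Each constant is obtained from the last coordinate of the preceding layer, using a weight of size $O(1/\Lambda)$. Checking $\xi_i\in\{-2,-1,1,2\}$ shows that both networks interpolate.

As $\Lambda\to\infty$, every weight matrix tends to $\pm I_k$ padded with zeros. Fix $\Lambda$ so that all their $R$-norms are at most $1+\eta/2$. After padding to width $m$, both networks lie in $\mathcal O_R(m,\lambda)$.

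On these inputs, every bias-free network has the form (4). The matrix $M_1^\top$ consists of the first $k$ rows of $W_1$, the last row supplies $b_1$, and $M_\ell=W_\ell^\top$ for $\ell=2,3$. We have $\pi=1$ at $\theta_+$ and $\pi=0$ at $\theta_-$. So any path between them, even modulo permutations, contains a point with $\pi=1/2$.

Suppose this point lies in the $R$-ball and has loss at most $\eta^2/2$. Then Proposition 3.1 applies and gives
$$R(W_2)\ge(1-\gamma)R(I_{k+1})>1+\eta\ge1/\lambda,$$
a contradiction. ∎

### A.6 Proof of Proposition 3.2

For these inputs, $\|H_1\|_1=\|W_1\|_1\le2m/\lambda$. Each later hidden layer satisfies $\|H_\ell\|_1\le(m/\lambda)\|H_{\ell-1}\|_1$. Summing the four outputs gives
$$4\le\|H_{L-1}\|_1/\lambda\le2m^{L-1}/\lambda^L=4.$$
All these inequalities are therefore equalities. The entries of $W_1$ are $\pm1/\lambda$, so no column of $H_1$ vanishes. Equality then forces, layer by layer, every later weight to be $+1/\lambda$.

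The output on an input is now $2/m$ times the number of first-layer neurons it activates. So the network interpolates exactly when each row of $W_1$ has $m/2$ positive entries. Up to permutation, such a matrix is determined by its number of $(+,+)$ columns, which ranges over $0,\dots,m/2$. ∎

### A.7 Proof of Proposition 3.3

Theorem 3.1 of Batson et al. (2012), applied after whitening, states the following. For vectors $y_j\in\mathbb R^q$ and $\nu>1$, there are weights $a_j\ge0$, at most $\lceil\nu q\rceil$ of them nonzero, with
$$\sum_jy_jy_j^\top\preceq\sum_ja_jy_jy_j^\top\preceq\Big(\frac{\sqrt\nu+1}{\sqrt\nu-1}\Big)^2\sum_jy_jy_j^\top.$$
Apply it to the columns of $\binom{Z_\ell}{H_\ell}$ at each endpoint, with $q=2n$ and $\sqrt\nu=1+2/\varepsilon$. The factor on the right is $(1+\varepsilon)^2$, and at most $19n/\varepsilon^2\le m/2$ weights are nonzero.

Use these weights as $a$ and $b$ in the proof of Lemma 3.1(a). Each hidden Gram matrix then stays between the mixture in (6) and $(1+\varepsilon)^2$ times that mixture. Hence
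$$\tilde Z_\ell\tilde Z_\ell^\top\preceq(1+\varepsilon)^2\rho_\ell^2\tilde H_{\ell-1}\tilde H_{\ell-1}^\top$$
for every $\ell$. The rest of Section A.3 applies with the enlarged radii. ∎

### A.8 Proof of Proposition 3.4

Construct the ideal values and weights as in Section A.3, using Lemma 3.1(b). The derivation of (6) did not use homogeneity. So the weights lie in $\mathcal B$, and the ideal values satisfy every step of type 2. Their hidden coordinates are bounded by $\sqrt2M$. A step of type 3 can fail only in a slot whose entry of $T$ is outside $\{0,1\}$. There are at most $14(D+1)$ such slots, each with bounded error.

We claim that every actual vector on a group is within Euclidean distance $O(1)$ of its ideal value, uniformly in $m$. Argue by induction along the forward pass.

A step of type 2 makes no error if it reads an input, and otherwise multiplies the error by at most $\rho$. In a step of type 3, the induction hypothesis keeps the actual and ideal arguments of every unit in a fixed bounded set, on which $\psi$ is Lipschitz. The step therefore multiplies the error by a constant and adds a constant.

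This proves the claim. The output matrices multiply these errors by at most $\rho/\sqrt m$. ∎

### A.9 Proof of Theorem 3.3

All function norms are in $L^2(\mu)$. Write $\Pi^\perp=I-\Pi$ and $z_\ell=h_{\ell-1}W_\ell$. Expand $\Pi h_\ell$ and $\Pi z_\ell$ in an orthonormal basis of the range of $\Pi$. This gives coefficient matrices $H_\ell,Z_\ell$ with at most $r$ rows, and $Z_\ell=H_{\ell-1}W_\ell$ at both endpoints.

Give each hidden unit the statistic consisting of the outer products of its two coefficient columns, together with $\|\Pi^\perp z_{\ell,j}\|^2$ and $\|\Pi^\perp h_{\ell,j}\|^2$. Then $D+1\le r(r+1)+3\le5r^2$, so Lemma 3.1(b) applies.

Define ideal functions $\tilde h_\ell,\tilde z_\ell$ as in Section A.3, with $\tilde h_0(x)=x$ and $\tilde z_L=(1-t)f_{\theta_A}+tf_{\theta_B}$. Their coefficient matrices satisfy (6). Lemma 3.2 gives a path in $\mathcal B$ with $(\Pi\tilde h_{\ell-1})W_\ell=\Pi\tilde z_\ell$.

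The two extra statistics and (5) give
$$\|\Pi^\perp\tilde h_{\ell-1}\|\le\omega^{\ell-1}\delta,\qquad\|\Pi^\perp\tilde z_\ell\|\le\rho\,\omega^{\ell-1}\delta.$$
For $\ell=L$, the second bound follows from the triangle inequality. Therefore
$$\|\tilde h_{\ell-1}W_\ell-\tilde z_\ell\|\le2\rho\,\omega^{\ell-1}\delta.$$

Next, $|\phi_m-\phi_\infty|\le\beta/\sqrt m$. So $|\phi_m(cz)-c\phi_m(z)|\le(1+c)\beta/\sqrt m$ for $c\ge0$, and the left side vanishes for $c\in\{0,1\}$. At most $70r^2$ slots have another entry $c$, and always $c\le\sqrt2$. Since $(1+\sqrt2)\sqrt{70}<21$,
$$\|\phi_m(\tilde z_\ell)-\tilde h_\ell\|\le\zeta:=21\beta r/\sqrt m.$$

For the actual network on the path, put $\Delta_\ell=\|h_\ell-\tilde h_\ell\|$. Then $\Delta_0=0$ and
$$\|z_\ell-\tilde z_\ell\|\le\rho\Delta_{\ell-1}+2\rho\,\omega^{\ell-1}\delta,\qquad\Delta_\ell\le\kappa\|z_\ell-\tilde z_\ell\|+\zeta.$$
By induction, $\Delta_\ell\le\ell\omega^\ell(2\delta+\zeta)$. The first inequality at $\ell=L$ gives the stated bound. For a convex Lipschitz loss, the barrier is at most this bound times the Lipschitz constant.

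Finally, fix $\delta>0$. Since $\mu$ has a finite second moment, there is a measurable map $\chi$ taking finitely many values, say $r$, with $\mathbb E\|x-\chi(x)\|^2\le\delta^2$. Let $\Pi$ project onto the functions of $\chi(x)$. Every $h_\ell$ is $\omega^\ell$-Lipschitz, so (5) holds for all networks in $\mathcal B$ at all widths. Letting $m\to\infty$ and then $\delta\to0$ shows that the largest barrier vanishes.

On the unit ball, a $\delta$-net gives $r\le(3/\delta)^d$ for $\delta\le1$. For large $m$, take $\delta=3(30/m)^{1/(2d+2)}$. Then $30r^2\le m$ and $r/\sqrt m\le\delta$, which gives the rate. ∎

## B Proofs in Section 4

### B.1 Proof of Theorem 4.1

Set $\rho_\ell=\max\{\|W_\ell^A\|_{\rm op},\|W_\ell^B\|_{\rm op}\}$. For the first and last layers, take line segments as the reference path.

For every other layer, write $W_\ell^A=O_0\Sigma_0N_0^\top$ and $W_\ell^B=O_1\Sigma_1N_1^\top$, with all orthogonal factors in $SO(m)$. The diagonal matrices list the singular values in decreasing order, except that the last entry may carry a minus sign. Since $SO(m)$ is connected, we can join the orthogonal factors by paths $O_u$ and $N_u$. Define
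$$V_\ell(u)=O_u\big((1-u)\Sigma_0+u\Sigma_1\big)N_u^\top.$$
This matrix has norm at most $\rho_\ell$. Its singular values are $(1-u)\sigma_i(W_\ell^A)+u\,\sigma_i(W_\ell^B)$, with at most one exception.

Theorem 3.1 gives a path of interpolators in $\mathcal B$ with $\operatorname{rank}(W_\ell(\tau)-V_\ell(u(\tau)))\le4n$. By Weyl's inequalities, a perturbation of rank at most $4n$ changes the number of singular values above any threshold by at most $4n$. The exceptional singular value contributes at most one more. ∎

### B.2 Proof of Proposition 4.1

Take $k=1$ and $\eta\le\gamma$ from Proposition 3.1. Use the dataset of Section A.5 and the networks (8). As $\Lambda\to\infty$, their weight matrices tend to rank-one matrices of norm $1$. So for large $\Lambda$, all operator norms are at most $1+\eta$ and $\sigma_2(W_2)\le\gamma$.

Any path between the two networks contains a point with $\pi=1/2$. Under the stated bounds on the norms and the loss, Proposition 3.1 gives $\sigma_2(W_2)>1-\gamma$ at that point. ∎
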